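# Convergence in mean of randomly truncated stochastic algorithms: how fast may the compact sets grow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomly truncated algorithm of Chen and Zhu converges almost surely whatever compact sets are used to truncate it. We show that convergence in mean does depend on these sets, and we find the exact condition. Take gains of order $n^{-\alpha}$ and a noise with a locally bounded moment of order $q>1/\alpha$. The expectation of a continuous loss converges for every problem if and only if the maximum of the loss on the $k$-th set is at most $C^k(k!)^{\alpha q}$ for some $C$ (see Theorem 1). If the gains are rewound after each truncation, the exponent becomes $\alpha q-1$. Both results come from matching bounds on the tail of the number of truncations. As an application, the variance of an adaptive importance sampling estimator can explode when the radii grow linearly, although the estimator is asymptotically normal.

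## 1. Introduction

Stochastic algorithms look for a zero $x^\star$ of a function $u$ which is only observed with noise. The recursion of Robbins and Monro (1951) may blow up when $u$ or the noise grows faster than linearly. Chen and Zhu (1986) stabilised it with an increasing sequence of compact sets $(\mathcal K_j)_j$: whenever the recursion leaves the current set, it is restarted and the next set is used. Lelong (2008) proved that a locally bounded second moment is enough for this procedure to converge almost surely, for *any* sequence of compact sets. He also observed that his argument gives no deterministic bound on the number of truncations.

This leaves a question. Does the error also vanish in mean, and is the choice of the compact sets still irrelevant? A trajectory with many truncations is rare, but it is allowed to travel very far.

Earlier results do not settle this. The central limit theorem of Lelong (2013) rests on a mean square bound restricted to trajectories which stay near $x^\star$. The closest result we know is due to Andrieu, Moulines and Priouret (2005). For a variant of the algorithm with Markovian noise, they show that the tail of the number of truncations decays faster than any exponential. Fort, Moulines, Schreck and Vihola (2016) prove that this number is finite under weaker smoothness assumptions. Growth conditions on the sets appear in Arouna (2003/04) and, for projections without restarts, in Andrieu and Vihola (2014). They are sufficient conditions for almost sure convergence, and they are tied to the growth of the problem at hand.

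Here we work with independent samples and no growth assumption on the problem. We determine the worst possible tail of the number of truncations, which is factorial for the usual gains. We deduce a necessary and sufficient condition for convergence in mean. It involves only the compact sets, the gains, the loss and the order of the noise moment.

Section 2 describes the algorithm and Section 3 states the results. Sections 4 and 5 prove the upper and the lower bound. Section 6 treats importance sampling.

## 2. General framework

Let $Z$ be a random vector in $\mathbb R^m$ and let $U:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be measurable. We set $u(x)=\mathbb E\,U(x,Z)$. Let $(Z_n)_{n\ge1}$ be independent copies of $Z$, with natural filtration $(\mathcal F_n)_n$. We fix a nonincreasing sequence of positive gains $(\gamma_n)_{n\ge1}$, compact sets such that
$$\bigcup_{j\ge0}\mathcal K_j=\mathbb R^d,\qquad \mathcal K_j\subset\operatorname{int}(\mathcal K_{j+1}),$$
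and a point $X_0\in\mathcal K_0$. Every compact set is contained in some $\mathcal K_j$. Starting from $\sigma_0=0$, the algorithm is
$$X_{n+\frac12}=X_n-\tilde\gamma_{n+1}U(X_n,Z_{n+1}),\qquad
(X_{n+1},\sigma_{n+1})=\begin{cases}(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in\mathcal K_{\sigma_n},\\ (X_0,\sigma_n+1)&\text{otherwise.}\end{cases}$$
Thus $\sigma_n\le n$ and $X_n\in\mathcal K_{\sigma_n}$. The total number of truncations is $\sigma_\infty=\lim_n\sigma_n$. We call *run $i$* the steps taken while $\sigma_n=i$. It starts from $X_0$ and ends with the first attempt to leave $\mathcal K_i$.

We consider two ways of choosing the gains $\tilde\gamma_n$.

- **(C)** The original algorithm: $\tilde\gamma_n=\gamma_n$.
- **(R)** The rewound algorithm: run $i$ uses $\gamma_{i+1},\gamma_{i+2},\dots$, whenever it starts. This is the rule of Fort et al. (2016, Algorithm 2), after Andrieu et al. (2005).

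Fix $q>1$. A problem $(U,Z)$ is *admissible* if it satisfies the next two hypotheses.

**(A1)** The function $u$ is continuous and vanishes at $x^\star$. There is a $C^2$ function $w\ge0$, vanishing only at $x^\star$ and tending to infinity at infinity, such that $(\nabla w(x)\,|\,u(x))>0$ for $x\ne x^\star$.

**(A2)** The function $x\mapsto\mathbb E\|U(x,Z)\|^q$ is bounded on compact sets.

On the gains we always assume (A3), and we assume (A4) for the exact results.

**(A3)** $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^q<\infty$.

**(A4)** There are $\kappa\in(0,1)$ and $A>0$ such that $\gamma_{2n}\ge\kappa\gamma_n$ and $\sum_{i\ge n}\gamma_i^q\le An\gamma_n^q$ for all $n$.

**Remark 1.** The hypotheses of Lelong (2008, Theorem 1) are (A1)–(A3) with $q=2$ and $w(x)=\|x-x^\star\|^2$. Both (A3) and (A4) hold when $\gamma_n\asymp n^{-\alpha}$ with $1/q<\alpha\le1$.

Finally, we set
$$\lambda_k=\begin{cases}\gamma_k^q&\text{for (C)},\\ k\gamma_k^q&\text{for (R)},\end{cases}\qquad\qquad S_k=\sum_{n_1<\dots<n_k}(\gamma_{n_1}\cdots\gamma_{n_k})^q .$$

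## 3. Convergence in mean

We call a problem *elementary* if $U(x,z)=\nabla V(x)-z$, where $V$ is smooth, strongly convex and minimal at $X_0$, and $Z$ is symmetric with $\mathbb E\|Z\|^q<\infty$. Elementary problems are admissible.

**Theorem 1.** *Assume (A3) and (A4), and consider either (C) or (R). Let $\Phi:\mathbb R^d\to[0,\infty)$ be continuous and let $\Phi_k=\max_{\mathcal K_k}\Phi$. The following are equivalent.*

1. $\displaystyle\sup_{k\ge1}\lambda_k\Phi_k^{1/k}<\infty$.
2. *For every admissible problem, $\mathbb E\sup_n\Phi(X_n)<\infty$.*
3. *For every admissible problem, $\mathbb E\,\Phi(X_n)\to\Phi(x^\star)$.*
4. *For every elementary problem, $\sup_n\mathbb E\,\Phi(X_n)<\infty$.*

**Remark 2.** Let $\gamma_n\asymp n^{-\alpha}$, $R_k=\max_{\mathcal K_k}\|x\|$ and $p\ge1$. Apply the theorem to $\Phi(x)=\|x\|^p$. Then $X_n\to x^\star$ in $\mathbb L^p$ for every admissible problem if and only if, for some $C$ and all $k\ge1$,
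$$R_k\le C^k(k!)^{\alpha q/p}\quad\text{for (C)},\qquad\qquad R_k\le C^k(k!)^{(\alpha q-1)/p}\quad\text{for (R)}.$$
The exponent $p$ may exceed $q$. For mean square convergence with $\gamma_n=1/n$ and $q=2$, the thresholds are $C^kk!$ and $C^k\sqrt{k!}$.

Theorem 1 follows from two estimates on the number of truncations.

**Theorem 2.** *Assume (A1)–(A3). For every $\varepsilon>0$ there is an integer $N$ with the following properties.*

*For (C), if $(B_i)_{i>N}$ are independent Bernoulli variables with parameters $\varepsilon\gamma_i^q$, then for all $n$ and $k$,*
$$\mathbb P(\sigma_n\ge k)\le\mathbb P\Big(N+\sum_{N<i\le n}B_i\ge k\Big).\tag{1}$$
*In particular $\mathbb P(\sigma_\infty\ge k)^{1/k}=o(S_k^{1/k})$.*

*For (R), and all $k>N$,*
$$\mathbb P(\sigma_\infty\ge k)\le\prod_{i=N+1}^k\Big(\varepsilon\sum_{n\ge i}\gamma_n^q\Big).\tag{2}$$

*In both cases $\sigma_\infty<\infty$ and $X_n\to x^\star$ almost surely. If (A4) also holds, then*
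$$\mathbb P(\sigma_\infty\ge k)^{1/k}=o(\lambda_k).\tag{3}$$

**Theorem 3.** *Assume (A3) and (A4), and consider either (C) or (R). There are positive numbers $(\theta_j)_{j\ge1}$, depending only on $q$ and the gains, with the following property. For any points $y_k\in\mathcal K_k$ and any infinite sets $I_j$ of positive integers, there are an elementary problem, an increasing sequence $k_j\in I_j$ and times $n_j$ such that*
$$\mathbb P\big(\sigma_{n_j}=k_j,\ X_{n_j}=y_{k_j}\big)\ge(\theta_j\lambda_{k_j})^{k_j}\qquad\text{for all }j.$$

**Remark 3.** The estimate (3) cannot be improved. Given positive $\varepsilon_k\to0$, the choice $I_j=\{k:\varepsilon_k\le\theta_j\}$ yields an elementary problem with $\mathbb P(\sigma_\infty\ge k)\ge(\varepsilon_k\lambda_k)^k$ for infinitely many $k$.

**Remark 4.** Without (A4) we only prove sufficiency. For (C), the argument below gives statements 2 and 3 as soon as $\sup_k(\Phi_kS_k)^{1/k}<\infty$. Since $S_k\le(\sum_n\gamma_n^q)^k/k!$, the condition $\Phi_k\le C^kk!$ suffices for all gains satisfying (A3). For example, under the hypotheses of Lelong (2008), geometric radii give convergence in every $\mathbb L^p$.

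*Proof of Theorem 1.* We have $\sup_n\Phi(X_n)\le\Phi_{\sigma_\infty}$, so
$$\mathbb E\sup_n\Phi(X_n)\le\sum_k\Phi_k\,\mathbb P(\sigma_\infty\ge k).$$
Under statement 1, this series converges by (3) and the root test, which gives statement 2. Statement 2 implies statement 3 by dominated convergence. Statement 3 implies statement 4 because each $\mathbb E\,\Phi(X_n)\le\Phi_n$ is finite.

Suppose that statement 1 fails. Then each set $I_j=\{k:\lambda_k\Phi_k^{1/k}\ge2/\theta_j\}$ is infinite. Let $y_k$ maximise $\Phi$ on $\mathcal K_k$. Theorem 3 gives an elementary problem with $\mathbb E\,\Phi(X_{n_j})\ge2^{k_j}$, so statement 4 fails. ∎

## 4. Proof of Theorem 2

The proof uses two lemmas, both under (A1) and (A2). The first is a drift inequality.

**Lemma 1.** *The function $w$ in (A1) can be chosen so that the following holds. Let $a>0$ and $f=(w-a)_+$. For every compact set $\mathcal C$ there are $c,C,\bar\gamma>0$ such that, for $x\in\mathcal C$ and $0<\gamma\le\bar\gamma$,*
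$$\mathbb E\,f\big(x-\gamma U(x,Z)\big)^q\le f(x)^q-c\gamma f(x)^{q-1}+C\gamma^q.\tag{4}$$

The second provides a function $\chi$ which measures the progress made towards the next truncation.

**Lemma 2.** *For every $\varepsilon>0$ there are $\bar\gamma>0$ and a continuous function $\chi:\mathbb R^d\to[0,1]$, with $\chi(X_0)=0$ and $\chi=1$ outside a compact set, such that for all $x\in\mathbb R^d$ and $0<\gamma\le\bar\gamma$,*
$$\mathbb E\,\chi\big(x-\gamma U(x,Z)\big)\le\chi(x)+\varepsilon\gamma^q\big(1-\chi(x)\big).\tag{5}$$

*Proof of Theorem 2.* Take $\chi$ and $\bar\gamma$ from Lemma 2. Choose $N$ such that $\chi=1$ outside $\mathcal K_N$ and such that, for $n>N$, we have $\gamma_n\le\bar\gamma$ and $b_n:=\varepsilon\gamma_n^q\le1$. There are four steps.

**Step 1: the bound for (C).** Set
$$\pi_n(k)=\mathbb P(\sigma_n\ge k)+\mathbb E\big[\chi(X_n)\mathbf 1_{\{\sigma_n=k-1\}}\big]\le1 .$$
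Let $n\ge N$ and $k>N$. A truncation from level $k-1$ requires $\chi(X_{n+\frac12})=1$. A truncation from level $k-2$ leads to $X_0$, where $\chi$ vanishes. Therefore
$$\pi_{n+1}(k)=\mathbb P(\sigma_n\ge k)+\mathbb E\big[\chi(X_{n+\frac12})\mathbf 1_{\{\sigma_n=k-1\}}\big].$$
Conditioning on $\mathcal F_n$ and using (5), we get
$$\pi_{n+1}(k)\le\pi_n(k)+b_{n+1}\,\mathbb E\big[(1-\chi(X_n))\mathbf 1_{\{\sigma_n=k-1\}}\big].$$
By the definition of $\pi_n$, the last expectation is at most $\pi_n(k-1)-\pi_n(k)$. Hence
$$\pi_{n+1}(k)\le(1-b_{n+1})\,\pi_n(k)+b_{n+1}\,\pi_n(k-1).$$

The right-hand side of (1) satisfies this recursion with equality, and it equals $1$ for $k\le N$. Moreover $\pi_N(k)=0$ for $k>N$, because $\sigma_N\le N$ and $\sigma_N=N$ forces $X_N=X_0$. By induction on $n\ge N$, the right-hand side of (1) dominates $\pi_n(k)$. This proves (1), which is trivial for $n<N$.

Letting $n\to\infty$, a union bound gives, for $k>N$,
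$$\mathbb P(\sigma_\infty\ge k)\le\varepsilon^{k-N}\sum_{N<n_1<\dots<n_{k-N}}(\gamma_{n_1}\cdots\gamma_{n_{k-N}})^q\le\frac{\varepsilon^{k-N}S_k}{(\gamma_1\cdots\gamma_N)^q}.$$
As $\varepsilon$ is arbitrary, $\mathbb P(\sigma_\infty\ge k)^{1/k}=o(S_k^{1/k})$. Since $S_k\le(\sum_n\gamma_n^q)^k/k!$, we also get $\sigma_\infty<\infty$ almost surely.

**Step 2: the bound for (R).** As in Andrieu et al. (2005), we multiply the exit probabilities of successive runs. Given the past, run $i$ is an untruncated recursion $(\xi_t)_t$ with $\xi_0=X_0$ and gains $\gamma_{i+1},\gamma_{i+2},\dots$, stopped at its exit time $T$ from $\mathcal K_i$. If $i\ge N$, then (5) gives
$$\mathbb P(T\le t)\le\mathbb E\,\chi(\xi_{t\wedge T})\le\varepsilon\sum_{n>i}\gamma_n^q .$$
The event $\{\sigma_\infty\ge k\}$ requires runs $N,\dots,k-1$ to end, which proves (2). The factors in (2) tend to $0$, so $\sigma_\infty<\infty$ almost surely.

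**Step 3: the estimate (3).** Assume (A4) and put $\beta=\log_2(1/\kappa)$. For $n\le k$, iterating $\gamma_{2n}\ge\kappa\gamma_n$ gives $\gamma_n/\gamma_k\le(2k/n)^\beta$. We expand the product below and then split it at $n=k$:
$$\frac{S_k}{\gamma_k^{qk}}\le\prod_{n\ge1}\Big(1+\frac{\gamma_n^q}{\gamma_k^q}\Big)\le2^k\Big(\frac{(2k)^k}{k!}\Big)^{\beta q}e^{Ak}\le D^k,\qquad D=2(2e)^{\beta q}e^A .$$
With Step 1, this proves (3) for (C). For (R), the product in (2) is at most a constant independent of $k$ times
$$(\varepsilon A)^k\,k!\,(\gamma_1\cdots\gamma_k)^q\le(\varepsilon A)^kk^kS_k\le(\varepsilon AD\,k\gamma_k^q)^k,$$
and (3) follows again.

**Step 4: almost sure convergence.** There is almost surely a last run, and there are countably many possibilities for its index and starting time. So it suffices to consider an untruncated recursion $(\xi_t)_t$ started at $X_0$, with gains $(\gamma_{r+t})_{t\ge1}$ for a fixed $r$ and exit time $T$ from a fixed $\mathcal K_i$. We must show that $\xi_t\to x^\star$ almost surely on $\{T=\infty\}$.

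Fix $a>0$ and let $Y_t=f(\xi_t)^q\mathbf 1_{\{t<T\}}$. By (4), for $t$ large,
$$\mathbb E[Y_{t+1}\,|\,\xi_0,\dots,\xi_t]\le Y_t-c\gamma_{r+t+1}f(\xi_t)^{q-1}\mathbf 1_{\{t<T\}}+C\gamma_{r+t+1}^q .$$
The last term is summable. By the theorem of Robbins and Siegmund (1971), $Y_t$ converges and the subtracted terms are summable, almost surely. Since $\sum_n\gamma_n=\infty$, we obtain $f(\xi_t)\to0$ on $\{T=\infty\}$, that is, $\limsup_tw(\xi_t)\le a$. Letting $a$ tend to $0$ along a sequence concludes the proof. ∎

**Remark 5.** Step 4 is a standard argument, included for completeness. For untruncated algorithms with linear growth, almost sure convergence under (A3) is proved by Nguyen, Nguyen, Nguyen and Maguluri (2026), who also use powers of a distance as Lyapunov functions.

It remains to prove the lemmas.

*Proof of Lemma 1.* Choose $0=t_0<t_1<\cdots$ tending to infinity, with $t_j>\max_{\|x\|\le j}w(x)$ for $j\ge1$. Let $\rho$ be smooth, with $\rho'>0$ and $\rho(t_j)=j$. Replacing $w$ by $\rho\circ w$ preserves (A1) and ensures that $w(x)\le1+\|x\|$.

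Let $s=\min(q,2)$. Below, $C$ denotes constants depending on $\mathcal C$ but not on $x\in\mathcal C$. For $\delta\in\mathbb R^d$, the increment $\Delta=w(x+\delta)-w(x)$ satisfies
$$|\Delta|\le C\|\delta\|,\qquad|\Delta-(\nabla w(x)\,|\,\delta)|\le C\|\delta\|^s .$$
This follows from Taylor's formula when $\|\delta\|\le1$, and from the linear growth of $w$ otherwise.

For real $t$ and $\Delta$, we also have
$$(t+\Delta)_+^q\le t_+^q+q\,t_+^{q-1}\Delta+c_q\big(|\Delta|^q+\mathbf 1_{\{q>2\}}\,t_+^{q-2}\Delta^2\big).$$
For $q\le2$ this holds because the derivative of $t_+^q$ is $(q-1)$-Hölder. For $q>2$ it is Taylor's formula.

Take $t=w(x)-a$ and $\delta=-\gamma U(x,Z)$, and write $f$ for $f(x)$. By (A2), the left-hand side of (4) is at most
$$f^q-q\gamma f^{q-1}(\nabla w(x)\,|\,u(x))+C\big(\gamma^sf^{q-1}+\mathbf 1_{\{q>2\}}\gamma^2f^{q-2}+\gamma^q\big).$$
If $f=0$, this is (4). Otherwise $x$ lies in the compact set $\mathcal C\cap\{w\ge a\}$, on which $(\nabla w\,|\,u)$ is bounded below by some $b>0$. For $\gamma$ small, $C\gamma^s\le b\gamma/4$. When $q>2$, the term $C\gamma^2f^{q-2}$ is at most $b\gamma f^{q-1}/4$ if $f\ge4C\gamma/b$, and at most a constant times $\gamma^q$ otherwise. Hence (4) holds with $c=b/2$. ∎

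*Proof of Lemma 2.* We apply Lemma 1 with $a=w(X_0)+1$ on two compact sets. Let $C_1$ be the constant $C$ in (4) for the set $\{f\le1\}$. Define
$$L=\max(2,\,2C_1/\varepsilon),\qquad\chi=\min(1,\,f^q/L).$$
Let $c_2,C_2$ be the constants in (4) for the set $\{f^q\le L\}$. Take $\bar\gamma$ small enough for both applications of (4), and such that $C_2\bar\gamma^{q-1}\le c_2$. There are three cases.

- If $f(x)^q\ge L$, then $\chi(x)=1$ and (5) is trivial.
- If $1<f(x)^q<L$, the left-hand side of (5) is at most $\chi(x)+(C_2\gamma^q-c_2\gamma)/L\le\chi(x)$.
- If $f(x)\le1$, it is at most $\chi(x)+C_1\gamma^q/L\le\chi(x)+\varepsilon\gamma^q/2$. This gives (5) because $\chi(x)\le1/2$. ∎

## 5. Proof of Theorem 3

We build a potential with a sequence of steep walls. A large value of the noise sends the iterate onto a wall, and the next gradient step overshoots. Hutzenthaler, Jentzen and Kloeden (2011) used rare overshoots in a similar way to prove that the moments of Euler schemes diverge. Here the overshoots first trigger $k$ truncations, and a last one lands on $y_k$.

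After a translation we may assume $X_0=0$. Let $R_k=\max_{\mathcal K_k}\|x\|$.

**The potential.** Set $H_0=1$. By (A3) and monotonicity, $k\gamma_k^q\to0$. We can therefore choose inductively an increasing sequence $k_j\in I_j$ such that
$$\bar B(0,2j+1)\subset\mathcal K_{k_j},\qquad k_j\gamma_{k_j}^q\le1,\qquad1/\gamma_{k_j}\ge H_{j-1}+1,$$
where
$$g_j=\gamma_{4k_j},\qquad H_j=3R_{k_j}/g_j .$$
Let $l_j=2k_j+2$ for (C) and $l_j=k_j+2$ for (R). In both cases $g_j\le\gamma_{l_j}\le\gamma_{k_j}\le1/2$. Prescribe
$$h(1)=1,\qquad h(2j)=\frac{2j+\|y_{k_j}\|}{\gamma_{l_j}},\qquad h(2j+1)=H_j\qquad(j\ge1).$$
We have
$$H_{j-1}+1<h(2j)\le2R_{k_j}/g_j<H_j-1 .$$
So $h(r)-r$ is increasing on the positive integers. We extend $h$ to $[0,\infty)$ so that $h(r)-r$ is smooth, nondecreasing and zero on $[0,1]$. Then $V(x)=\int_0^{\|x\|}h(r)\,dr$ is smooth, strongly convex and minimal at $0$. Its gradient is $u(x)=h(\|x\|)\,x/\|x\|$, with $u(0)=0$.

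**The noise.** Let $\nu_j$ be a unit vector with $y_{k_j}=\|y_{k_j}\|\nu_j$, and put
$$z_j=\frac{2j+1}{g_j}\,\nu_j,\qquad z_j'=-\frac{2j}{\gamma_{l_j-1}}\,\nu_j,\qquad p_j=2^{-j-3}\Big(\frac{g_j}{2j+1}\Big)^q .$$
The law of $Z$ gives mass $p_j$ to each of $\pm z_j$ and $\pm z_j'$, masses being added when points coincide. The remaining mass is put at $0$. Since $\|z_j'\|\le\|z_j\|$, we have $\mathbb E\|Z\|^q\le1/2$. Also $\mathbb P(Z=0)\ge1/2$. The problem is elementary, and
$$X_{n+\frac12}=X_n-\tilde\gamma_{n+1}u(X_n)+\tilde\gamma_{n+1}Z_{n+1}.$$

Fix $j$ and write $k=k_j$. The construction has two properties.

**(a)** *If $\sigma_n<k$, $\|X_n\|\ge2j+1$, $\tilde\gamma_{n+1}\ge g_j$ and $Z_{n+1}=0$, then step $n+1$ is a truncation.* Indeed $\|X_n\|\le R_k$, so $\|X_{n+\frac12}\|\ge g_jH_j-R_k=2R_k$.

**(b)** *If $X_n=0$, $\sigma_n=k$ and the next two gains are $\gamma_{l_j-1},\gamma_{l_j}$, then the draws $(z_j',0)$ give $X_{n+2}=y_k$ and $\sigma_{n+2}=k$.* Indeed the first step leads to $-2j\nu_j\in\mathcal K_k$. The second leads to $(\gamma_{l_j}h(2j)-2j)\nu_j=y_k\in\mathcal K_k$.

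**The algorithm (C).** Suppose that the first $2k$ draws are $k$ copies of the pair $(z_j,0)$. We claim that $X_{2i}=0$ and $\sigma_{2i}=i$ for all $i\le k$.

Starting from $0$, the draw $z_j$ proposes a point of norm at least $2j+1$. If it is rejected, the draw $0$ then leaves the iterate at $0$. If it is accepted, the draw $0$ causes a truncation by (a). Either way the pair produces exactly one truncation and ends at $0$, which proves the claim. By (b), with $n_j=2k+2$,
$$\mathbb P(\sigma_{n_j}=k,\ X_{n_j}=y_k)\ge(p_j/2)^{k+1}.\tag{6}$$

**The algorithm (R).** Let $i<k$, and split the first $2k$ steps of run $i$ into $k$ pairs. All these steps have gains at least $g_j$. From any state $x$ and with any gain $\gamma\ge g_j$, one of the two points $x-\gamma u(x)\pm\gamma z_j$ has norm at least $2j+1$. By (a), the corresponding draw followed by $0$ ends the run.

So, given the past, each pair ends the run with probability at least $p_j/2$. Since $kp_j\le1$, the run ends within $2k$ steps with probability at least
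$$1-(1-p_j/2)^k\ge kp_j/4 .$$
The $k$-th truncation thus occurs by time $2k^2$ with probability at least $(kp_j/4)^k$. Hence there is a deterministic time $n\le2k^2$ at which it occurs with probability at least $(kp_j/4)^k/(2k^2)$. By (b), with $n_j=n+2$,
$$\mathbb P(\sigma_{n_j}=k,\ X_{n_j}=y_k)\ge\Big(\frac{kp_j}4\Big)^k\frac{p_j}{4k^2}.\tag{7}$$

**Conclusion.** By (A4), $p_j\ge\eta_j\gamma_k^q$ with $\eta_j=2^{-j-3}(2j+1)^{-q}\kappa^{2q}\le1$. So the right-hand sides of (6) and (7) are both at least
$$\Big(\frac{\eta_j\lambda_k}4\Big)^k\,\frac{\eta_j\gamma_k^q}{4k^2}.$$
Finally, $4k^2\le4^k$ and $\gamma_k\ge\gamma_{2^k}\ge\kappa^k\gamma_1$. The theorem follows with
$$\theta_j=\eta_j^2\,\kappa^q\min(1,\gamma_1)^q/16,$$
which does not depend on the choice of $k_j$. ∎

## 6. Application to adaptive importance sampling

The potential of Section 5 was built for the purpose, but the same phenomenon occurs in a standard application.

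Let $Z$ be a standard Gaussian variable. Let $\varphi:\mathbb R\to\mathbb R$ be measurable, not almost everywhere zero, with $|\varphi(z)|\le Ce^{c|z|}$. To compute $\mu=\mathbb E\,\varphi(Z)$, Arouna (2004) and Lapeyre and Lelong (2011) use
$$M_n=\frac1n\sum_{i=1}^n\varphi(Z_i+X_{i-1})\,e^{-X_{i-1}Z_i-X_{i-1}^2/2}.$$
Here $(X_n)_n$ is the algorithm (C) with $U(x,z)=(x-z)\varphi(z)^2e^{-xz+x^2/2}$. Then $u=v'$, where
$$v(x)=\mathbb E\big[\varphi(Z)^2e^{-xZ+x^2/2}\big].$$
We take $X_0=0$, $\mathcal K_k=[-R_k,R_k]$ and $\gamma_n=\gamma n^{-\alpha}$ with $1/2<\alpha\le1$.

Lapeyre and Lelong (2011, Proposition 4.1 and Theorem 5.1) show that $v$ is smooth and strongly convex. They also show that, *for any radii*, $\sqrt n(M_n-\mu)$ converges in law to a centred Gaussian with the optimal variance $v(x^\star)-\mu^2$. The actual variance of $M_n$ behaves differently.

**Corollary 1.**

1. *If $R_k^2=O(k\log k)$, then $n\operatorname{Var}(M_n)\to v(x^\star)-\mu^2$.*
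2. *If $\varphi(z)=(e^z-1)_+$ and $R_k^2/(k\log^2k)\to\infty$, then $\operatorname{Var}(M_{k+2})\ge\exp(R_k^2/9)$ for all large $k$.*

For this call option and radii $R_k=(k+1)^\beta$ with $\beta>0$, the variance is therefore asymptotically optimal if and only if $\beta\le1/2$. With linear radii it grows at least like $e^{cn^2}$ for some $c>0$. We do not locate the threshold between the two conditions of the corollary.

*Proof.* Given $\mathcal F_{i-1}$, the $i$-th term of $M_n$ has mean $\mu$ and second moment $v(X_{i-1})$. Hence
$$n^2\operatorname{Var}(M_n)=\sum_{i=0}^{n-1}\big(\mathbb E\,v(X_i)-\mu^2\big),\tag{8}$$
and every term of this sum is nonnegative.

For the first statement, the problem is admissible for every $q$, and $v(x)\le2C^2e^{(|x|+2c)^2}$. So there is $b$ such that $\max_{\mathcal K_k}v\le k^{bk}$ for $k\ge2$. Choose $q\ge2$ with $\alpha q\ge b$. Theorem 1 gives $\mathbb E\,v(X_n)\to v(x^\star)$, and we conclude by (8).

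For the second statement, let $\psi(z)=z(e^z-1)_+^2$, so that $U(0,z)=-\psi(z)$. On $[1,\infty)$ we have $\psi(z)\ge e^z$ and $0<(\log\psi)'<5$. For large $t$, the set $\{t/2\le\psi\le t\}$ therefore contains an interval of length $1/8$ inside $[1,\log t]$. Thus, for large $t$,
$$\mathbb P\big(t/2\le\psi(Z)\le t\big)\ge e^{-\log^2t}.$$

Take $t=R_k/\gamma_{k+1}$. Suppose that $\psi(Z_i)\in[t,2t]$ for $i\le k$ and that $\psi(Z_{k+1})\in[t/2,t]$. Then the first $k$ steps are truncations and $X_{k+1}\in[R_k/2,R_k]$. Restricting the expectation defining $v$ to $\{1\le Z\le2\}$ gives $v(x)\ge c'e^{x^2/2-2x}$ for $x\ge0$, with $c'>0$. Consequently
$$\mathbb E\,v(X_{k+1})\ge c'\exp\Big(\frac{R_k^2}8-2R_k-(k+1)\log^2\frac{2R_k}{\gamma_{k+1}}\Big).$$
The assumption on $R_k$ gives $k\le R_k^2$ for large $k$, so the logarithm is $O(\log R_k)$. As $r\mapsto(\log r)/r$ is eventually decreasing, it also gives $\sqrt k\,\log R_k=o(R_k)$. The exponent is thus $R_k^2/8-o(R_k^2)$, and (8) with $n=k+2$ finishes the proof. ∎
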